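# Capacity of Multilayer Networks via Volume Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the outputs of a layered Bayesian network can reveal about its inputs, when there are $L$ layers of $N$ nodes and every weight is at most $\tau/N$. For fixed $L$, the largest possible mutual information is of order $N^{1/L}$. We find its leading term as the depth grows, and show that the decay stops at a depth proportional to $\ln N$. Unless $\tau$ takes one of a discrete set of critical values, what then remains, up to depth $N^{o(1)}$, is $(r/2+o(1))\ln N$ nats for an *integer* $r$ determined by $\tau$.

## 1 Introduction

A network of unreliable elements can behave predictably if each element listens weakly to many others. Kearns and Saul (1999) built an inference method on this fact, for layered Bayesian networks with $N$ nodes per layer and weights at most $\tau/N$. But the averaging that makes such a network predictable also erases differences between its inputs. How much can survive?

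We study the largest mutual information $C(N,L)$ between the first and $L$th layers. It is governed by the *gain* $g=\alpha\tau$, where $\alpha$ is the slope of the transfer function. This is the quantity whose $L$th power appears in the error bound of Kearns and Saul. For fixed $g$ and $N\to\infty$ we prove the following, where $\ln_+=\max(0,\ln)$.

| Depth | Capacity in nats |
|---|---|
| $L\ge2$ fixed | $\Theta(N^{1/L})$ |
| $1\ll L\ll\ln N$ | $(1+o(1))\,\frac{g^2}{2e}\,L\,N^{1/L}$ |
| $L\sim\lambda\ln N$ | $\left[\max_{r\ge0}\, r\left(\frac12-\lambda\ln_+\frac{g_r}{g}\right)+o(1)\right]\ln N$ |
| $\ln N\ll L\le N^{o(1)}$ | $\left(\frac{r^*}{2}+o(1)\right)\ln N$ |

Here $g_1=1,\ g_2=\sqrt2,\ldots$ are critical gains defined in Section 2. In the last row $g$ is noncritical, and $r^*$ is the number of critical gains below it. Thus the best deep network keeps a whole number of real values, each to precision about $N^{-1/2}$. Raising the gain from $1.01$ to $1.41$ adds nothing to the leading term, while raising it to $1.42$ doubles that term.

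The general tools for information loss in Bayesian networks are strong data processing inequalities (Evans & Schulman, 1999; Polyanskiy & Wu, 2017). They bound the surviving fraction by a percolation probability, which for fully connected layers stays near one until the depth is exponential. Makur et al (2020) study the survival of a single bit in layered graphs of bounded degree. Foggo and Yu (2020) maximize mutual information over linear and ReLU networks with noise at the last layer, and Braverman et al (2015) use channel capacity to measure the memory of a noisy dynamical system. We know of no earlier determination of the capacity studied here.

The closest precedent for our method is the theorem of Douady and Oesterlé (1980), which bounds the dimension of an attractor through contraction of volumes. That bound is generally fractional: for $1<g<\sqrt2$ it is $1+\ln g/\ln(2/g)$. We show that the fractional part cannot store information, by counting the states that can be reached and subtracting the entropy that is only amplified noise.

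## 2 Definitions and Preliminaries

A layered probabilistic $f$-network has layers $X^1,\ldots,X^L\in\{0,1\}^N$ and weight matrices $W^1,\ldots,W^{L-1}$. The layers form a Markov chain. Given $X^\ell$, the next layer has law $P_h$ with $h=h^{\ell+1}=W^\ell X^\ell$, where $P_h$ is the product distribution with means $f(h_i)$.

We take $f$ to be the sigmoid $1/(1+e^{-u})$ or the cumulative gaussian $\int_{-\infty}^u e^{-t^2}dt/\sqrt\pi$, and apply it to vectors coordinatewise. With $(\alpha,\kappa)=(1/4,1/8)$ and $(1/\sqrt\pi,1)$ respectively, we have

$$\alpha e^{-u^2}\le f'(u)\le\alpha,\qquad D(P_h\,\|\,P_{h'})\le\kappa|h-h'|^2. \tag{1}$$

Here $D$ is relative entropy and $|\cdot|$ is the Euclidean norm. The second bound holds because $-\ln f$ and $-\ln(1-f)$ have second derivatives at most $2\kappa$. We also use that $\phi=f-\frac12$ is odd, and that $f$ is holomorphic with bounded derivative on the strip $|\mathrm{Im}\,u|\le1$.

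**Definition 1** *The **capacity** $C(N,L)$ is the maximum of $I(X^1;X^L)$ over all distributions of $X^1$ and all weights in $[-\tau/N,\tau/N]$.*

Kearns and Saul draw the inputs independently with given biases. In their terms, $C(N,L)$ is the most that one sample of the outputs can reveal about an unknown vector of biases. By data processing, it is nonincreasing in $L$.

Every $W^\ell$ has Frobenius norm at most $\tau$. To make finer use of the weight bound, let $\omega_r(A)$ be the product of the $r$ largest singular values of a matrix $A$, with $\omega_0=1$ and $\omega_r=0$ beyond the rank. This is the largest factor by which $A$ expands $r$-dimensional volume, so $\omega_r(AB)\le\omega_r(A)\omega_r(B)$.

**Definition 2** *For $r\ge1$, the **critical gain** $g_r$ is given by $1/g_r=\sup\omega_r(B)^{1/r}$. The supremum is over all $M\ge r$ and all $M\times M$ matrices $B$ with entries in $[-1/M,1/M]$.*

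The sequence $g_r$ is nondecreasing. The squared singular values of $B$ sum to at most 1, so $g_r\ge\sqrt r$, with equality whenever a Hadamard matrix of order $r$ exists. Such matrices exist for all orders $2^i12^j$. Since $\ln12/\ln2$ is irrational, the ratio of consecutive Hadamard orders tends to 1, and so $g_r/\sqrt r\to1$.

Our lower bounds use *grouped networks*. Let $B_1,B_2,\ldots$ be $M\times M$ matrices as in Definition 2. In each layer form $2M$ groups $(j,\pm)$ of $\nu=\lfloor N/2M\rfloor$ nodes. Give the weight $ss'\tau M(B_\ell)_{ij}/N$ to each link from group $(j,s')$ of layer $\ell$ to group $(i,s)$ of the next layer, and weight zero to the other links. For $x\in[-\frac12,\frac12]^M$, give the input group $(j,\pm)$ the bias $\frac12\pm x_j$. Let $Z_j^\ell$ be half the difference between the fractions of ones in groups $(j,+)$ and $(j,-)$. Then

$$Z^1=x+\xi^1,\qquad Z^{\ell+1}=\phi(\tau'B_\ell Z^\ell)+\xi^{\ell+1},\qquad \tau'=\frac{2M\nu}{N}\,\tau. \tag{2}$$

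Given the past, the coordinates of $\xi^\ell$ have mean zero and variance at most $1/(8\nu)$. For random $x$, we have $I(x;Z^L)\le C(N,L)$.

## 3 Shallow Networks: Capacity via Induction

To bound the capacity, we compare the network with a reference process that ignores the input, and ask how likely this process is to follow the true weighted sums. We demand greater accuracy at each layer.

The cost of one refinement is a gaussian version of the entropy of an ellipsoid (Dumer et al, 2004). For any matrix $W$ and any $\beta,\beta'>0$, there is a centered gaussian vector $\zeta$ such that for all $v$,

$$\mathbf E\,e^{-\beta|Wv-\zeta|^2}\ \ge\ \exp\left(-\beta'|v|^2-\frac{\beta\|W\|_F^2}{2e\beta'}\right). \tag{3}$$

To see this, work in singular coordinates. For a singular value $\sigma$, put $\rho=\max(1,\beta\sigma^2/\beta')$ and give $\zeta$ the variance $(\rho-1)/2\beta$. That coordinate contributes the factor $\rho^{-1/2}e^{-\beta\sigma^2v_i^2/\rho}\ge\rho^{-1/2}e^{-\beta'v_i^2}$, and $\ln\rho\le\beta\sigma^2/(e\beta')$.

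Now let $A=e\kappa N/(2\alpha^2g^2)$, suppose $2\le L\le\ln A$, and put $q=A^{1/L}\ge e$ and $\beta_\ell=\kappa q^{\ell-L}$. The reference process is

$$\hat h^2=W^1(\tfrac12,\ldots,\tfrac12)^\top+\zeta^2,\qquad \hat h^{\ell+1}=W^\ell f(\hat h^\ell)+\zeta^{\ell+1}.$$

The $\zeta^{\ell+1}$ are independent, and are given by Equation (3) with $W=W^\ell$, $\beta=\beta_{\ell+1}$ and $\beta'=\beta_\ell/\alpha^2$. Define $\Psi_\ell(h)=-\ln\mathbf E\exp(-\beta_\ell|h-\hat h^\ell|^2)$. Since $f$ has slope $\alpha$, Equation (3) gives

$$\Psi_2(W^1X^1)\le\frac{\beta_1N}{4\alpha^2}+\frac{g^2q}{2e}=2\cdot\frac{g^2q}{2e},\qquad \Psi_{\ell+1}(W^\ell f(h))\le\Psi_\ell(h)+\frac{g^2q}{2e}.$$

Given $h^\ell$, the vector $h^{\ell+1}$ has mean $W^\ell f(h^\ell)$ and total variance at most $\tau^2/4$. The function $\Psi_{\ell+1}(h)-\beta_{\ell+1}|h|^2$ is concave, so these fluctuations raise the expectation of $\Psi_{\ell+1}$ by at most $\beta_{\ell+1}\tau^2/4$. Summing over layers,

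$$\mathbf E\,\Psi_L(h^L)\le\frac{Lg^2q}{2e}+\frac{\kappa\tau^2}{2}. \tag{4}$$

Let $Q=\mathbf E\,P_{\hat h^L}$. As in Haussler and Opper (1997), convexity of $\ln\mathbf E\exp$ gives

$$D(P_h\|Q)\le-\ln\mathbf E\exp\left(-D(P_h\|P_{\hat h^L})\right)\le\Psi_L(h).$$

Since $I(X^1;X^L)\le\mathbf E\,D(P_{h^L}\|Q)$, Equation (4) bounds the capacity.

For a lower bound, let $r$ be a Hadamard order with $g^2\le r\le N/(4L)$. Use the grouped network in which $M=r$ and each $B_\ell=B$ is a Hadamard matrix divided by $r$. Let $x$ be uniform on the centered cube of side $L^{-1/2}$, and let $S^\ell$ follow Equation (2) without noise.

The map $z\mapsto\phi(\tau'Bz)$ is injective, fixes 0, and has Lipschitz constant $\rho=\alpha\tau'/\sqrt r\le1$. The noise is conditionally centered, so

$$\mathbf E|Z^L-S^L|^2\le\frac{Lr}{8\nu}\le\frac{Lr^2}{2N}.$$

By Equation (1), the logarithm of the Jacobian of this map at $S^\ell$ is at least $r\ln\rho-|x|^2/\alpha^2$, and $|x|^2\le r/L$. Hence $S^L$ has differential entropy at least $-\frac r2\ln L+(L-1)r\ln\rho-O(r)$. Its conditional entropy given $Z^L$ is at most the gaussian value $\frac r2\ln(\pi eLr/N)$. Subtracting, and using $(\tau'/\tau)^{2L}\ge1/4$, we arrive at the following result.

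**Theorem 1** *Let $A=e\kappa N/(2\alpha^2g^2)$. For $2\le L\le\ln A$,*

$$C(N,L)\le\frac{g^2}{2e}\,L\,A^{1/L}+\frac{\kappa\tau^2}{2}. \tag{5}$$

*There is a $c>0$, depending only on $f$, such that for every $L\ge2$ and every Hadamard order $r$ with $g^2\le r\le N/(4L)$,*

$$C(N,L)\ge\frac r2\ln\left[\frac{cN}{g^2L^2}\left(\frac{g^2}{r}\right)^L\right]. \tag{6}$$

Fix $g$ and let $L=o(\ln N)$. Take the largest Hadamard order $r$ below $r_0=(g^2/e)\,(cN/(g^2L^2))^{1/L}$. Then $r_0\to\infty$, so $r/r_0\to1$, and Equation (6) gives $C\ge rL/2$. Comparison with Equation (5) proves the first two rows of the table.

Theorem 1 also allows $\tau$ to grow. Kearns and Saul mention weights of size $N^{-a}$. For these, with $\frac12<a\le1$ and $L$ fixed, the same choice of $r$ gives $C=\Theta(N^{2-2a+(2a-1)/L})$.

## 4 Volume and Entropy Bounds

The upper bound above pays for tracking every difference between trajectories, including those created by noise. At logarithmic depth this can be wasteful. We first remove the waste in a model with a bounded number of polynomial steps.

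**Definition 3** *A **polynomial cascade** with noise $\epsilon\in(0,1)$ starts from $y_0\in[0,1)^{d_0}$, of arbitrary distribution, and sets*

$$y_{j+1}=F_j(y_j-n_j+\epsilon u_j)\in\mathbb R^{d_{j+1}},\qquad 0\le j<J.$$

*The $u_j$ are uniform on $[0,1)^{d_j}$, independent of each other and of $y_0$. The **labels** are $n_j=\lfloor y_j\rfloor$ for $j<J$, and $n_J=\lfloor y_J/\epsilon\rfloor$. Each $F_j$ is a polynomial map of degree at most $k$, which may depend on $n_1,\ldots,n_j$.*

In this section, constants depend only on $J$, $k$ and the dimensions.

**Theorem 2** *Suppose that $\omega_l(DF_j)\le w_l$ on $[0,2]^{d_j}$ for all $l$, $j$ and all values of the labels. Suppose also that the $w_l$ are positive, $w_0\ge1$, $w_1\le1/\epsilon$, and $\min(1,w_l)$ is nonincreasing in $l$. Then, as $\epsilon\to0$,*

$$I(y_0;n_1,\ldots,n_J)\le\max_{l\ge0}\left\{l\ln\frac1\epsilon+J\min(0,\ln w_l)\right\}+O\left(\ln\ln\frac1\epsilon\right). \tag{7}$$

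The proof bounds the entropy of the labels from above, and their entropy given $y_0$ from below. These bounds are finite-time relatives of the inequality of Ruelle (1978) and the formula of Pesin (1977). The first follows the quantitative Sard argument of Yomdin (1983).

Call a set *simple* if it is a Boolean combination of boundedly many polynomial inequalities, of bounded degree, in boundedly many variables. The coefficients are unrestricted. We use three standard facts (van den Dries, 1998; Yomdin & Comte, 2004).

- Images of simple sets under polynomial maps of bounded degree are simple. A line meets a simple set in $O(1)$ intervals or points.
- If $F$ is such a map and $S$ is simple, then $F$ maps some simple $S'\subseteq S$ bijectively onto $F(S)$, and $\dim S'=\dim F(S)$.
- A simple set of dimension at most $l$ inside a unit cube has $l$-dimensional volume $O(1)$.

By the first fact, adding a coordinate segment of length 2 to a simple set raises its volume by at most a constant times the volume of its projection along that coordinate. Apply this to each coordinate in turn, as in Davenport (1951). It follows that the number of unit lattice cubes meeting a bounded simple set $Y\subset\mathbb R^d$ is at most

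$$\mathrm{vol}(Y+[-1,1]^d)\le O(1)\sum_\pi\mathrm{vol}(\pi Y). \tag{8}$$

The sum runs over projections onto subsets of the coordinates. Each volume is taken in the dimension of the projection, and the empty subset contributes 1.

**Proof of Theorem 2.** Let $p=(y_0,u_0,\ldots,u_{J-1})$, a point of a unit cube. Let $\Gamma_j(p)=(p,y_1,\ldots,y_j)$, with $y_J/\epsilon$ in place of $y_J$ when $j=J$. Once $n_1,\ldots,n_{j-1}$ are fixed, $\Gamma_j$ is a polynomial embedding of bounded degree. Let $V_j=\det(D\Gamma_j^\top D\Gamma_j)^{1/2}$ be its Jacobian. Along the cascade, $1=V_0\le V_1\le\cdots\le V_J\le\epsilon^{-O(1)}$.

*Entropy of the labels.* The integer $m_j=\lceil\ln(V_j/V_{j-1})\rceil$ takes $O(\ln(1/\epsilon))$ values. Fix $n_1,\ldots,n_{j-1}$ and $m_j$, and let $S$ be the simple set of points $p$ producing them. Then $\Gamma_{j-1}(S)$ lies in a unit cube. Let $Y$ be the image of $S$ under the last component of $\Gamma_j$.

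For a projection $\pi$ onto $l$ coordinates, choose a simple $S'\subseteq S$ that maps bijectively onto $\pi Y$. It has dimension at most $l$, so $\Gamma_{j-1}(S')$ has $l$-dimensional volume $O(1)$. Consider the map $\Gamma_{j-1}(p)\mapsto\Gamma_j(p)$ between the two embedded manifolds. Its inverse is a projection, so all singular values of its derivative are at least 1. Their product is $V_j/V_{j-1}$. Over $S$, the map therefore expands volumes of *every* dimension by at most $e^{m_j}$.

Since $\pi Y$ is a projection of $\Gamma_j(S')$, it has volume $O(e^{m_j})$. By Equation (8), only $O(e^{m_j})$ values of $n_j$ are possible. Thus $H(n_j\mid n_1,\ldots,n_{j-1})\le H(m_j)+\mathbf E\,m_j+O(1)$. Summing over $j$,

$$H(n_1,\ldots,n_J)\le\mathbf E\ln V_J+O(\ln\ln(1/\epsilon)). \tag{9}$$

*Entropy given the input.* Fix $y_0$, and let $V'$ be the Jacobian of $\Gamma_J$ as a function of $u=(u_0,\ldots,u_{J-1})$ alone. Let $S_n$ be the set of $u$ producing the label sequence $n$. Its image under $\Gamma_J$ is simple and lies in a unit cube, so $\int_{S_n}V'\,du=O(1)$. By Jensen's inequality, $\mathbf E[\ln V'\mid y_0,n]\le-\ln\mathrm{vol}(S_n)+O(1)$. Averaging gives

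$$H(n_1,\ldots,n_J\mid y_0)\ge\mathbf E\ln V'-O(1). \tag{10}$$

*Comparison of the Jacobians.* It remains to bound $V_J/V'$ at each point. Let $A_j$ be the derivative of $F_j$ there. By the Schur complement formula, $(V_J/V')^2=\det Q_0$, where

$$v_0^\top Q_0v_0=\min_{\dot u}\left\{\sum_{j<J}\left(|v_j|^2+|\dot u_j|^2\right)+\frac{|v_J|^2}{\epsilon^2}\right\},\qquad v_{j+1}=A_j(v_j+\epsilon\dot u_j).$$

Minimizing backwards in time gives

$$Q_J=\epsilon^{-2}I,\qquad Q_j=I+R_j(I+\epsilon^2R_j)^{-1},\qquad R_j=A_j^\top Q_{j+1}A_j.$$

An eigenvalue $\mu$ of $R_j$ yields the eigenvalue $1+\mu/(1+\epsilon^2\mu)$ of $Q_j$. This increases with $\mu$. It is at most 2 when $\mu\le1$, and at most $2\min(\mu,\epsilon^{-2})$ otherwise.

Put $s_j(l)=\frac12\ln\omega_l(Q_j)$ for $l\le d_j$. If exactly $i$ of the $l$ largest eigenvalues of $R_j$ exceed 1, then

$$s_j(l)\le\min\left\{i\ln(1/\epsilon),\ \ln w_i+s_{j+1}(i)\right\}+O(1). \tag{11}$$

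Write $b_i(t)=i\ln(1/\epsilon)+t\min(0,\ln w_i)$. We claim that $s_j(l)\le\max_{i\le l}b_i(J-j)+O(1)$. This holds for $j=J$. Assume it for $j+1$. If $w_i\ge1$, the first term of the minimum in Equation (11) equals $b_i(J-j)$. If $w_i<1$, the second term is at most $\ln w_i+b_{i'}(J-j-1)+O(1)$ for some $i'\le i$. Since $\ln w_i\le\min(0,\ln w_{i'})$, the claim follows.

Finally, $\ln(V_J/V')=s_0(d_0)$. Subtracting Equation (10) from Equation (9) completes the proof. ∎

## 5 Deep Networks: Reduction to Cascades

A network differs from a cascade in three ways: its dimension is unbounded, its depth is unbounded, and its noise is discrete. We now build a simulation that removes these differences. Replacing a long composition locally by its Taylor polynomial is an idea of Yomdin (1987).

Fix $g$, and suppose $L/\ln N\to\lambda\in(0,\infty)$. Fix a small $\eta\in(0,1/10)$, and set

$$\delta=N^{-\eta},\qquad\epsilon=N^{-1/2},\qquad\|v\|=|v|/\sqrt N.$$

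Each coordinate of $W^\ell v$ has size at most $\tau\|v\|$. Constants may now depend on $f$, $g$, $\lambda$ and $\eta$, except that those in $O(\eta)$ and $O(\eta\ln N)$ do not depend on $\eta$.

**Centers and offsets.** Let $U=(U_i^\ell)$ be independent uniform variables on $[0,1]$, independent of $X^1$. Write $[U^\ell<m]$ for the binary vector of coordinatewise comparisons with $m$. After an initial stage, the simulation keeps a *center* $c^\ell$ and an *offset* $v^\ell$ in $\mathbb R^N$, and emits binary layers $\tilde X^\ell$:

$$\begin{aligned}c^{\ell+1}&=[U^{\ell+1}<f(W^\ell c^\ell)],\\ v^{\ell+1}&=f(W^\ell(c^\ell+v^\ell))-f(W^\ell c^\ell),\\ \tilde X^{\ell+1}&=[U^{\ell+1}<f(W^\ell(c^\ell+v^\ell))].\end{aligned} \tag{12}$$

Between steps we allow *adjustments* of $c$ and $v$ that change their sum by $O(\delta\epsilon)$ in norm. The centers will be determined by $U$ and a sequence of labels.

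Let $G\ge\max(2,\tau)$ be a constant that also bounds $\tau|f'|$ on the strip. Put $J_0=\lceil4/\eta\rceil$ and $T=\lfloor\eta\ln N/(4J_0\ln G)\rfloor$, so that $G^{J_0T}\le\delta^{-1/4}$. A *block* consists of $T$ steps. Its centers determine a map $\Phi$ from the initial offset to the final one.

A step multiplies the norm of a complex offset by at most $G$, as long as that norm is at most $1/G$. Hence $\Phi$ is holomorphic and bounded by 1 on $\|v\|<\delta^{1/4}$. Cauchy's estimates then apply on any ball $\|v\|=O(\delta)$. The Taylor polynomial of degree $k$ has error $O(\delta^{3(k+1)/4})$ there, and its derivative has error $O(\delta^{3(k+1)/4-1})$. A bounded degree therefore makes both errors smaller than any prescribed power of $1/N$. For real $v$ in such a ball, we also have

$$D\Phi(v)-D\Phi(0)=O(\delta^{1/2}),\qquad\omega_l(D\Phi(v))\le(g/g_l)^{lT}. \tag{13}$$

The first bound is the case $k=1$. The second follows from Definition 2, since each step has derivative $\mathrm{diag}(f')W^\ell$.

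**Stage 1: localization.** Set $\tilde X^1=X^1$ and run the actual network, with $h^\ell=W^{\ell-1}\tilde X^{\ell-1}$ and $\tilde X^\ell=[U^\ell<f(h^\ell)]$. We maintain a vector $m^\ell$, determined by labels, such that $\|f(h^\ell)-m^\ell\|\le\rho=2^{2-\ell}$. We start from $m^2=0$.

At most $64g^2$ singular values of $W^\ell$ exceed $1/(8\alpha)$. The image under $W^\ell$ of the $\rho$-ball around $m^\ell$ can therefore be covered by balls of radius $\rho/(4\alpha)$, whose number is bounded in terms of $g$ alone. The next label names a ball containing $W^\ell f(h^\ell)$, and $m^{\ell+1}$ is $f$ of its midpoint. By Hoeffding's inequality and the union bound, $\|h^{\ell+1}-W^\ell f(h^\ell)\|\le N^{-1/3}$ except with probability $2Ne^{-2N^{1/3}/\tau^2}$. So the error is halved as long as $\rho>\delta^2$.

Stop at the first $\ell$ with $\rho\le\delta^2$, and put $c^\ell=[U^\ell<m^\ell]$ and $v^\ell=f(h^\ell)-m^\ell$. If an exceptional event has occurred, use arbitrary labels and put $v^\ell=0$. This stage takes $O(\eta\ln N)$ layers, and its labels have entropy $O(\eta\ln N)$.

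**Stage 2: reduction of dimension.** Run $J_0$ blocks without labels. The offset stays below $\delta^{7/4}$. We track its distance to a subspace of bounded dimension determined by the centers, starting with $\{0\}$.

Write $v=v'+v''$, where $v'$ is the orthogonal projection onto the current subspace. By Equation (13),

$$\Phi(v)=\Phi(v')+D\Phi(0)v''+O(\delta^{1/2}\|v''\|).$$

The first term is within $N^{-2}$ of the span of boundedly many Taylor coefficients of $\Phi$ restricted to the subspace. The $l$th singular value of $D\Phi(0)$ is at most $(g/\sqrt l)^T$, which is below $\delta$ for some bounded $l$. So the second term is within $\delta\|v''\|$ of the span of $l$ singular vectors. Take the sum of these two spans as the next subspace. The new distance is $O(\delta^{1/2}\|v''\|+N^{-2})$, and after $J_0$ blocks it is $O(N^{-2})$.

Enlarge the final subspace to a fixed dimension $d_0$. Let $E_0$ be a linear isometry onto it, from $\mathbb R^{d_0}$ with the norm $|\cdot|$ to the norm $\|\cdot\|$. Project $v$ onto the subspace, and transfer $\delta E_0(\frac12,\ldots,\frac12)^\top$ from the center to the offset. This is an adjustment, and it leaves $v=\delta E_0y_0$ with $y_0\in[0,1)^{d_0}$.

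**Stage 3: the cascade.** Block $j=0,\ldots,J-1$ begins with $v=\delta E_j(y_j-n_j)$, where $E_j$ is an isometry from $\mathbb R^{d_j}$. Add fresh noise $\delta\epsilon E_ju_j$ to the offset, which is an adjustment, and run the block.

Write the Taylor polynomial of $y\mapsto\Phi(\delta E_jy)$ as $\delta E_{j+1}F_j(y)$. Here $d_{j+1}$ is the number of monomials, and $E_{j+1}$ is an isometry whose range contains the coefficients. Choose the degree, in terms of $d_j$, so large that on $[0,2]^{d_j}$ the Taylor error is at most $N^{-2}$ and

$$\omega_l(DF_j)\le w_l:=2(g/g_l)^{lT}\qquad(l\ge1).$$

This is possible by Equation (13), because for $l\le d_j$ the right side lies between fixed powers of $N$. With $w_0=1$, these numbers meet the conditions of Theorem 2, since $g_l$ is nondecreasing.

At the end of the block, adjust the offset to $\delta E_{j+1}y_{j+1}$, where $y_{j+1}=F_j(y_j-n_j+\epsilon u_j)$. If $j+1<J$, transfer $\delta E_{j+1}n_{j+1}$ from the offset to the center. After the last block, instead add $\delta\epsilon E_Jn_J$ to the center and set the offset to zero. This too is an adjustment. One further step produces a layer $\tilde X^{L'}$ that is a function of $U$ and the labels.

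Choose $J$ as large as possible subject to $L'\le L-s$, where $s=\lceil8/\eta\rceil$. Then $JT=L-O(\eta\ln N)$. The number $J$ is bounded, and hence so are all the dimensions and degrees.

Conditioned on $U$ and the labels of Stage 1, the $y_j$ form a polynomial cascade, whose labels depend on $X^1$ only through $y_0$. Define

$$\Lambda(\lambda)=\max_{r\ge0}\ r\left(\frac12-\lambda\ln_+\frac{g_r}{g}\right), \tag{14}$$

where $r$ ranges over the integers and the term $r=0$ is zero. Since $g_r\ge\sqrt r$, this function is finite and continuous for $\lambda>0$. Adding the entropy of the Stage 1 labels to the bound of Theorem 2 gives

$$I(X^1;\tilde X^{L'})\le\left[\Lambda(\lambda-O(\eta))+O(\eta)+o(1)\right]\ln N. \tag{15}$$

**Accuracy of the simulation.** Condition on everything that precedes the draw of $U^\ell$. Before any adjustment at that layer, $\tilde X^\ell-c^\ell-v^\ell$ has independent centered coordinates with variances at most $|v_i^\ell|$. Each column of $W^\ell$ has squared length at most $\tau^2/N$, and the offsets always have norm $O(\delta^{3/4})$. Therefore

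$$\mathbf E\,|W^\ell(\tilde X^\ell-c^\ell-v^\ell)|^2=O(\delta^{3/4}). \tag{16}$$

The exceptional event of Stage 1 contributes only $O(N)$ times its probability. An adjustment moves $W^\ell(c^\ell+v^\ell)$ by $O(\sqrt N\delta\epsilon)=O(\delta)$ in Euclidean norm, so Equation (16) remains true afterwards.

Now apply Equation (1), with the chain rule and convexity of relative entropy. The law of $(\tilde X^1,\ldots,\tilde X^{L'})$ has relative entropy $O(\delta^{3/4}\ln N)$ with respect to that of $(X^1,\ldots,X^{L'})$. By Pinsker's inequality, for large $N$ we can couple the two, with the same input, so that $\tilde X^{L'}\ne X^{L'}$ has probability at most $\delta^{1/4}$.

Generate the remaining layers from $X^{L'}$ with fresh randomness, and reveal both $\tilde X^{L'}$ and whether it equals $X^{L'}$. If it does, $X^L$ carries no further information about $X^1$. If it does not, $X^L$ carries at most $C(N,s)$, because the conditioning only changes the input to the remaining layers. Thus

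$$I(X^1;X^L)\le I(X^1;\tilde X^{L'})+\ln2+\delta^{1/4}C(N,s).$$

By Theorem 1, the last term is $O(N^{-\eta/4+1/s})=o(1)$. All our bounds are uniform in the weights and the input distribution. Letting $\eta\to0$ in Equation (15) proves the following.

**Theorem 3** *If $g$ is fixed and $L/\ln N\to\lambda\in(0,\infty)$, then $C(N,L)\le(\Lambda(\lambda)+o(1))\ln N$.*

## 6 A Code for Deep Networks

We finish by attaining each term of Equation (14). A matrix that is nearly optimal in Definition 2 may stretch some directions and shrink others. We equalize them by occasionally permuting the directions.

Let $L=N^{o(1)}$. Fix $r\ge1$ and $\rho\in(0,1]$ with $\rho<g/g_r$. Choose an $M\times M$ matrix $B$ as in Definition 2 with $g\,\omega_r(B)^{1/r}>\rho$. Let $\Pi_0$ be the projection onto its $r$ leading right singular vectors. Let $\Pi$ permute these vectors cyclically and annihilate their orthogonal complement.

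In a grouped network, use the pair $B,B^\top$ a total of $m$ times, followed by $\Pi/M$. Repeating this $r$ times makes a *period* of $p=r(2m+1)$ steps. The noiseless map of one period fixes the origin, and its derivative there is

$$(\alpha\tau')^pM^{-r}\omega_r(B)^{2m}\,\Pi_0.$$

For a large fixed $m$ and all large $N$, the scalar exceeds $\rho^p$. Shrink the weights until it equals $\rho^p$. Since capacity is nonincreasing in depth, we may round $L-1$ up to a multiple of $p$.

Let $\delta=N^{-\eta}$, with $\eta>0$ small. On the ball $|z|\le2\delta$ the period map has derivative $\rho^p\Pi_0+O(\delta)$, and $L\delta\to0$. By Hoeffding's inequality, with probability $1-o(1)$ every noise coordinate in Equation (2) is at most $N^{-1/2}\ln N$. A trajectory from $|x|\le\delta$ then lies in this ball at the end of every period, and finishes within $N^{-1/2+o(1)}$ of the noiseless one.

Suppose the difference $d$ of two noiseless trajectories satisfies $|d|\le2|\Pi_0d|$. One period replaces it by $\rho^p\Pi_0d+O(\delta|d|)$. This preserves the inequality and multiplies $|\Pi_0d|$ by at least $\rho^p(1-O(\delta))$. So inputs $x,x'$ in the range of $\Pi_0$ finish at distance at least $(1-o(1))\rho^L|x-x'|$.

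As codewords, take a grid of spacing $N^{-1/2+\eta}\rho^{-L}$ in the $\delta$-ball of that range. The codeword can be recovered from $Z^L$ with probability $1-o(1)$. By Fano's inequality,

$$C(N,L)\ge(1-o(1))\,r\left[(\tfrac12-2\eta)\ln N+L\ln\rho\right]-O(1). \tag{17}$$

Now let $\eta\to0$. Take $\rho=1$ if $g>g_r$, and otherwise let $\rho$ increase to $g/g_r$. This matches Theorem 3.

For greater depths, suppose $g$ is not critical, and let $r^*$ be the number of $r\ge1$ with $g_r<g$. Once $\lambda\ge1/(2\ln(g_{r^*+1}/g))$, every term of Equation (14) with $r>r^*$ is nonpositive, so $\Lambda(\lambda)=r^*/2$. Monotonicity in $L$ extends this upper bound to all larger depths. If $r^*\ge1$, Equation (17) attains it with $r=r^*$ and $\rho=1$. We have proved the last two rows of the table.

**Theorem 4** *Fix $g>0$. If $L/\ln N\to\lambda\in(0,\infty)$, then*

$$\frac{C(N,L)}{\ln N}\ \longrightarrow\ \max_{r\ge0}\ r\left(\frac12-\lambda\ln_+\frac{g_r}{g}\right).$$

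*If $L/\ln N\to\infty$, $L=N^{o(1)}$, and $g$ is not a critical gain, then $C(N,L)/\ln N\to r^*/2$.*

Since the lower bound comes from a code, the theorem also counts the input messages that can be reliably told apart. For a deep sigmoid network, the largest possible number is $N^{o(1)}$ when $\tau<4$, is $N^{1/2+o(1)}$ when $4<\tau<4\sqrt2$, and is $N^{1+o(1)}$ when $4\sqrt2<\tau<4\sqrt3$.

We have not determined the leading constant at fixed depth, the last regime exactly at a critical gain, or the numerical value of $g_r$ outside the Hadamard orders. At depths polynomial in $N$ our upper bound still holds, but the code above loses precision through accumulated noise. Whether error correction can recover the full value $r^*/2$ there remains open.
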